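\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\err}{\operatorname{err}}

\title{Neural-based Matrix Inversion Revisited:\\ Why can't, from One Null Vector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural networks have been proposed as fast substitutes for matrix inversion. Ji, Wu and Xi showed that every polynomial Lipschitz continuous model has unbounded error on a dataset containing a sufficiently large ball. This paper proves their theorem from a single identity: if $Av=0$, then $(A+tI)^{-1}v=v/t$. The proof needs no adjugate, no estimate of a determinant and no condition on the rank. Null vectors also give short proofs of their theorems on the expected error. In particular, the $k$-th moment of the error is infinite for every $k\ge 1$, where they required $k\ge n^2$ for $n\times n$ matrices. This range is optimal and includes the mean squared error.
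\end{abstract}

\section{Introduction}

Learned models are increasingly used in place of numerical routines, and matrix inversion is a natural test of this practice. On well-conditioned inputs the outlook is good. For example, \citet{kutyniok} constructed ReLU networks that approximate $(I-Z)^{-1}$ uniformly over all $Z$ of spectral norm at most $1-\delta$.

Near singular matrices the situation is different. The main theorem of \citet[Theorem 3.7]{jwx} states that a polynomial Lipschitz continuous model makes arbitrarily large errors on any dataset containing a large ball. Their Theorems 3.8, 3.9 and A.6 extend this to expected errors. All four results compare a bounded model with an unbounded inverse, and we keep this strategy. The work lies in their Lemma 3.6, which bounds the inverse from below near a matrix of rank $n-1$. It combines the adjugate formula, a local Lipschitz estimate for the determinant, and the continuity and nonvanishing of the adjugate. The expected errors are then estimated by radial integration in dimension $n^2$. We know of no other published proof of these theorems. A related obstruction for ill-posed problems is due to \citet{leonov}, who illustrate it with the pseudoinverse of $\operatorname{diag}(1,h)$ as $h\to0$.

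The growth of the inverse is itself a classical subject, and our tools come from it. Bounding an inverse from below by applying it to an eigenvector is standard in spectral theory. The operator norm of the inverse is the reciprocal of the distance to the singular matrices, by the theorems of \citet{eckart} and of Gastinel \citep[see][]{kahan}; Subsection \ref{sec:subset} repeats the one-line proof of the easy direction. Fixing all rows but one and projecting the remaining row on a normal vector is a standard device for random matrices, used for upper tail bounds by \citet[Lemma 3.2]{sst} and \citet{rv}. For real square Gaussian matrices the condition number is known to have a tail of order $1/t$ \citep{demmel,edelman}, which suggests that the critical exponent should be $1$. We prove every estimate that we use.

In this paper we ask: \emph{How little about the inverse is needed to rule out a general matrix inversion model?} For the main theorem, it is enough to know how the inverse acts on one vector, along one line of matrices. No estimate on a neighborhood is needed, not even the distance formula. Our contributions are the following:
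\begin{itemize}
\item We prove the main theorem of \citet{jwx}, for every dimension and every norm, by exhibiting the inputs on which the model fails.
\item We obtain their theorems on the expected error from one inequality, without radial integration.
\item We show that the expected error is infinite for all $k\ge1$, and that this range cannot be enlarged. This settles the case of the mean squared error, which they list among the limitations of their analysis.
\end{itemize}

\section{Setting and Polynomial Lipschitz Continuity}\label{sec:setting}

This section fixes the notation and isolates the one property of the model that the proofs use.

Let $|\cdot|$ be the Euclidean norm on $\R^n$, and let $\|\cdot\|_L$ be any norm on $\R^{n\times n}$. By equivalence of norms, there is a constant $\kappa>0$ such that
\begin{equation}\label{eq:norm}
|Zw|\le\kappa\,\|Z\|_L\,|w|\qquad (Z\in\R^{n\times n},\ w\in\R^n).
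\end{equation}
One can take $\kappa=1$ for the entrywise $L_1$ and $L_2$ norms, and $\kappa=n$ for the entrywise $L_\infty$ norm.

The dataset $M$ is a set of invertible matrices that contains all invertible matrices of an open ball $B=B(a,c)$. The radius is \emph{sufficiently large} in the following sense:
\begin{equation}\label{eq:hyp}
B\text{ contains a singular matrix }A.
\end{equation}
This holds as soon as $c$ exceeds the norm of $a$, with $A=0$. \citet{jwx} take $c$ so large that $B$ contains a matrix of rank $n-1$, so their assumption implies \eqref{eq:hyp}.

For a model $F:\R^{n\times n}\to\R^{n\times n}$ and an invertible $x$, write
\[
\err(x)=\|x^{-1}-F(x)\|_L .
\]
The symbol $\mathbb{E}_{x\sim D}$ denotes the average over $D$ with respect to Lebesgue measure $m$. Whenever it appears, it is understood that $F$ is measurable and $0<m(D)<\infty$. The singular matrices have measure zero, being the zero set of a nonzero polynomial.

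\begin{definition}[{\citealp[Definition 2.2]{jwx}}]
The model $F$ is \emph{polynomial Lipschitz continuous} if, for some norms $L^+,L^*$ and polynomials $f_0,\dots,f_d$,
\[
\|F(x)-F(y)\|_{L^*}\le\sum_{i=0}^{d}f_i(\|x\|_{L^+},\|y\|_{L^+})\,\|x-y\|_{L^+}^i\qquad\text{for all }x,y.
\]
\end{definition}

Setting $y=0$ bounds $\|F(x)\|_{L^*}$ by a polynomial in $\|x\|_{L^+}$, so $F$ is bounded on bounded sets. Hence $C_F=\sup_{x\in B}\|F(x)\|_L$ is finite, and
\begin{equation}\label{eq:err}
\err(x)\ge\|x^{-1}\|_L-C_F\qquad(x\in B\cap M).
\end{equation}

\section{Why can't: Lower Bounds from a Null Vector}\label{sec:cant}

Throughout this section, $M$ is a dataset satisfying \eqref{eq:hyp}, $L$ is any norm, and $F$ is polynomial Lipschitz continuous. We treat three measures of the error:
\begin{itemize}
\item Subsection \ref{sec:point} proves the main theorem, on the error at a single input.
\item Subsection \ref{sec:subset} treats the average error over a subset of $M$.
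\item Subsection \ref{sec:general} treats the average error over all of $M$.
\end{itemize}

\subsection{Pointwise Approximation}\label{sec:point}

We begin with Theorem 3.7 of \citet{jwx}.

\begin{theorem}\label{thm:point}
\textbf{(Pointwise Approximation)} For every $E>0$ there is an $x\in M$ with
\[
\|x^{-1}-F(x)\|_L>E.
\]
\end{theorem}

\begin{proof}
Take a unit vector $v$ with $Av=0$, and put $x=A+tI$. Since $A$ has finitely many eigenvalues and $B$ is open, $x\in B\cap M$ for all small $t>0$. From $xv=tv$ we get $x^{-1}v=v/t$. By \eqref{eq:norm} and \eqref{eq:err},
\[
\err(x)\ge\frac1{\kappa t}-C_F,
\]
which exceeds $E$ when $t$ is small.
\end{proof}

This completes the proof of the main theorem. Here and in the rest of this section, the hypothesis on $F$ serves only to make $C_F$ finite. The results therefore apply to every network whose layers are continuous everywhere, with no need to check a Lipschitz-type condition for each architecture.

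\subsection{Expectation over a Subset}\label{sec:subset}

Averages require a bound that holds off the line $A+tI$. For any invertible $x$ and any unit vector $v$, applying \eqref{eq:norm} to $v=x^{-1}(xv)$ gives
\begin{equation}\label{eq:key}
\|x^{-1}\|_L\ge\frac1{\kappa\,|xv|}.
\end{equation}
The same null vector as before now yields Theorem 3.8 of \citet{jwx}.

\begin{theorem}\label{thm:subset}
\textbf{(Subset Expectation)} For every $E>0$ and $k_0>0$ there is a set $M_\epsilon\subset M$ of positive measure such that
\[
\mathbb{E}_{x\sim M_\epsilon}\left[\|x^{-1}-F(x)\|_L^k\right]>E\qquad\text{for all }k\ge k_0.
\]
\end{theorem}

\begin{proof}
Let $M_\epsilon$ be the set of invertible $x$ with $\|x-A\|_L<\epsilon$. It has positive measure, and it lies in $B\cap M$ when $\epsilon$ is small. Take a unit vector $v$ with $Av=0$. On $M_\epsilon$ we have $|xv|=|(x-A)v|<\kappa\epsilon$, so \eqref{eq:err} and \eqref{eq:key} give $\err(x)>1/(\kappa^2\epsilon)-C_F$. Choose $\epsilon$ so small that this bound is at least $\max(1,E)^{1/k_0}$. Then $\err(x)^k>E$ for all $x\in M_\epsilon$ and all $k\ge k_0$.
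\end{proof}

Thus every real $k>0$ is covered, and a single set serves all positive integers $k$. For $k$ near zero the set depends on $k$, as it does in the original proof. Section \ref{sec:can} shows that this is unavoidable.

\subsection{Expectation over a General Set}\label{sec:general}

Theorem 3.9 of \citet{jwx} states that the expected error over $M$ is infinite for $k>n^2$. This already follows from the last proof: $m(M_\epsilon)$ is a constant times $\epsilon^{n^2}$, so the integral of $\err^k$ over $M$ is at least a positive constant times $\epsilon^{n^2-k}$ for all small $\epsilon$. Letting the null vector vary with the matrix gives the optimal range.

\begin{theorem}\label{thm:general}
\textbf{(General Expectation)} For every real $k\ge1$ we have $\int_B\err(x)^k\,dx=+\infty$, and hence
\[
\mathbb{E}_{x\sim M}\left[\|x^{-1}-F(x)\|_L^k\right]=+\infty .
\]
\end{theorem}

\begin{proof}
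On $B\cap M$ we have $\err(x)^k\ge\err(x)-1\ge\|x^{-1}\|_L-C_F-1$. Since $m(B)<\infty$, it suffices to show that $\int_B\|x^{-1}\|_L\,dx=+\infty$. Give $\|x^{-1}\|_L$ the value $+\infty$ at singular $x$. This leaves the integral unchanged and makes \eqref{eq:key} valid for all $x$, with $1/0=+\infty$.

Some row of $A$ is a linear combination of the others. Write a matrix as $x=(Y,y)$, where $y\in\R^n$ is its row in that position and $Y\in\R^{(n-1)\times n}$ consists of its other rows. Then $A=(Y_0,Y_0^{\top}b)$ for some $b\in\R^{n-1}$. The set
\[
V=\{Y:(Y,Y^{\top}b)\in B\}
\]
is open and contains $Y_0$, so it has positive measure. (For $n=1$ it is one point, of mass one.)

Fix $Y\in V$ and a unit vector $v$ with $Yv=0$, so that $|xv|=|y\cdot v|$. The open set $\{y:(Y,y)\in B\}$ contains a cube $Q$ centered at $Y^{\top}b$, of some side $2r>0$, with an edge parallel to $v$. At the center, $y\cdot v=b\cdot Yv=0$. Therefore \eqref{eq:key} gives
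\[
\int_Q\|(Y,y)^{-1}\|_L\,dy\ \ge\ \int_Q\frac{dy}{\kappa\,|y\cdot v|}
\ =\ \frac{(2r)^{n-1}}{\kappa}\int_{-r}^{r}\frac{dt}{|t|}\ =\ +\infty .
\]
So the integral over $\{y:(Y,y)\in B\}$ is infinite for every $Y\in V$, and Tonelli's theorem finishes the proof.
\end{proof}

Taking $k=1$ and $k=2$ shows that the mean absolute error and the mean squared error are infinite in every dimension. The relative error is treated in Appendix \ref{app}.

\section{Where can: Sharpness of the Assumptions}\label{sec:can}

This section, which is not needed for the proofs above, shows that neither the radius nor the exponent can be lowered.

\subsection{The Radius}

Let $\rho$ be the distance from $a$ to the singular matrices, in the norm that defines $B$. Condition \eqref{eq:hyp} says that $c>\rho$. If $c<\rho$, inversion is continuous on the closure of $B$. By the Weierstrass theorem it is then a uniform limit on $B$ of polynomial maps, and these are polynomial Lipschitz continuous.

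\subsection{The Exponent}

The next result uses the argument of \citet[Lemma 3.2]{sst}, with Lebesgue measure in place of Gaussian measure.

\begin{theorem}\label{thm:sharp}
\textbf{(Small Exponents)} If $M$ is bounded, $F$ is polynomial Lipschitz continuous and $0<k<1$, then $\mathbb{E}_{x\sim M}[\err(x)^k]<\infty$.
\end{theorem}

\begin{proof}
Let $R$ bound the lengths of the rows of the matrices in $M$, and let $e_1,\dots,e_n$ be the standard basis of $\R^n$. Since $F$ is bounded on $M$ and $s\mapsto s^k$ is subadditive, it suffices to show that each $|x^{-1}e_j|^k$ is integrable over $M$. Fix all rows except the $j$-th row $y$, and take a unit vector $v$ orthogonal to the fixed rows. Then $xv=(y\cdot v)e_j$, so $|x^{-1}e_j|=1/|y\cdot v|$ whenever $x$ is invertible. The integral in $y$ is therefore at most
\[
(2R)^{n-1}\int_{-R}^{R}|t|^{-k}\,dt<\infty .
\]
This bound does not depend on the fixed rows, which range over a bounded set.
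\end{proof}

Theorem \ref{thm:sharp} also explains the parameter $k_0$ in Theorem \ref{thm:subset}. Let $M$ be bounded, and fix $D\subset M$ of positive measure. Since $\err^k\le1+\err^{1/2}$ for $0<k\le1/2$, dominated convergence gives $\lim_{k\to0^+}\mathbb{E}_{x\sim D}[\err(x)^k]\le1$. Hence, when $E>1$, no single subset serves all real $k>0$.

\section{Discussion and Conclusions}

\subsection{Limitations}

The results on expectations concern real matrices under Lebesgue measure. They do not address the loss on a finite sample, or datasets confined to a lower-dimensional family of matrices. The proofs also need the model to be bounded near a singular matrix, so they do not cover architectures that divide by quantities which can vanish.

\subsection{Conclusions and future work}

The impossibility theorem of \citet{jwx} follows from the fact that a null vector of $A$ is an eigenvector of $A+tI$. Its averaged forms follow from $v=x^{-1}(xv)$, and the critical exponent is $1$ in every dimension. A natural next question is quantitative: how must the size of a network grow as the dataset approaches the singular matrices without reaching them?

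\appendix
\section{Supplementary Proof: The Relative Error}\label{app}

Theorem A.6 of \citet{jwx} treats the relative error for $K\ge n^2$, working near a nonzero singular matrix. It follows from Theorem \ref{thm:general}, again with a larger range of exponents.

\begin{theorem}
Keep the assumptions of Section \ref{sec:cant}. For $K\ge1$ and $K'\ge0$,
\[
\mathbb{E}_{x\sim M}\left[\frac{\|x^{-1}-F(x)\|_L^K}{\|x\|_L^{K'}}\right]=+\infty .
\]
If $n\ge2$, the same holds for every real $K'$.
\end{theorem}

\begin{proof}
If $K'\ge0$, the weight $\|x\|_L^{-K'}$ has a positive lower bound on $B\cap M$, and Theorem \ref{thm:general} applies. If $n\ge2$, we may assume $A\ne0$, replacing $A=0$ by a small matrix of rank one. Choose a ball $B'\subset B$ centered at $A$ whose closure avoids $0$. For every real $K'$ the weight has a positive lower bound on $B'$, and Theorem \ref{thm:general} applies with $B'$ in place of $B$.
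\end{proof}

\end{document}
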